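# Metrical Task Systems with a Fixed Number of Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner moves among the $n$ points of a metric space $X$, paying a loss at its current point and the distance it travels. The best competitive ratio is $2n-1$ for deterministic strategies and some $R(X)=O(\log^2 n)$ for randomized ones. We study the best ratio $R_k(X)$ of a uniform mixture of $k$ deterministic strategies, which corresponds to $\log_2 k$ random bits in total. For every $X$, every $k$ and every $\epsilon\in(0,1]$, we prove
$$\max\{R(X),\,(2n-1)/k\}\;\le\;R_k(X)\;\le\;(1+\epsilon)R(X)+O(\epsilon^{-7})\,n/k .$$
This determines the value of limited randomness up to absolute constants on every metric space. A mixture of order $n/R(X)$ strategies is necessary and sufficient to match unlimited randomization within a constant factor, where the previous bound was $n^2$. Any asymptotically larger mixture also matches the leading constant.

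## 1 Introduction

Consider a learner who occupies one of $n$ states, which form a metric space $X$. In each round a loss is revealed for every state. The learner may then change state, and pays the distance moved plus the loss of the new state. Its total is compared with that of the best sequence of states in hindsight. This is the *metrical task system* of Borodin et al. (1992). It is also prediction with expert advice when switching is costly and the comparator may move (Blum and Burch, 2000).

The two extremes of the problem are well understood. Without randomness, the optimal competitive ratio is $2n-1$ on every metric space (Borodin et al., 1992). With unlimited randomness, the optimal ratio $R(X)$ is $O(\log^2 n)$ (Bubeck et al., 2021; Coester and Lee, 2019). Bubeck et al. (2023) show that it is $\Omega(\log n)$ on every space and $\Omega(\log^2 n)$ on some.

Much less is known when the learner has a fixed supply of random bits for its whole lifetime. Its strategy is then a uniform mixture of $k$ deterministic strategies, or equivalently a team of $k$ deterministic agents who share their costs. Cosson and Massoulié (2024) introduced this problem and proved that $k\ge n^2/\epsilon$ agents achieve $1+\epsilon$ times the randomized ratio. Thus $2\log_2 n$ bits suffice for the ratio $O(\log^2 n)$, while their lower bound is $\log_2 n-O(\log\log n)$ bits. They obtain a better upper bound for the uniform metric. For general metrics, their results leave open how many agents are needed and what a smaller team can achieve.

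We answer both questions. The optimal ratio of a team of $k$ agents is $\Theta(R(X)+n/k)$ for every $X$ and $k$, and the coefficient of $R(X)$ can be taken arbitrarily close to 1. The proof is a reduction from an arbitrary randomized strategy, so it applies even when $R(X)$ is unknown.

Like Cosson and Massoulié (2024), we track the distribution of a randomized strategy through a shifted transport distance, and move an agent when this potential falls by enough. Their bound $n^2$ arises because a surplus at one point may be owed in small fractions to many others, whereas an agent cannot be divided. We add two ingredients. The first is a slowly changing set of *stations*, each of which may hold a constant number of surplus agents. The second is a resistor network that absorbs the fractional remainder when a whole agent moves. Together they cost the team $O(n)$ times the offline optimum, whatever its size.

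Strategies with a bounded number of random bits are called barely random (Reingold et al., 1994). They have been studied for paging by Komm and Královič (2011), and for the $k$-server problem by Coester and Cosson (2026). Recent preprints give exact trade-offs for paging (arXiv:2612.40597) and treat search on a line (arXiv:2612.17040). Among our tools, hierarchies of nets are standard in metric data structures (Krauthgamer and Lee, 2004), and random paths are a standard way to bound resistance (Lyons and Peres, 2016). Coppersmith et al. (1993) use resistor networks in online algorithms for a different purpose, the design of random walks.

Section 2 sets up the model and restricts the randomized strategy to a convenient set of states. Section 3 constructs the stations, and Section 4 the network. Section 5 gives the team strategy and proves the main theorem. Section 6 concludes.

## 2 Model and Preliminaries

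Let $(X,d)$ have $n\ge2$ points, diameter $\Delta$ and smallest positive distance $d_{\min}$. The learner starts at $s_0$. In round $t=1,\dots,T$, it sees $c_t:X\to[0,\infty)$, chooses $s_t$, and pays $d(s_{t-1},s_t)+c_t(s_t)$. Write $\mathrm{OPT}$ for the least total cost of any sequence of states.

Throughout, "const" denotes a quantity that does not depend on $T$ or on the losses, and $O(\cdot)$ hides only absolute constants. A strategy is *$\alpha$-competitive* if its expected cost is at most $\alpha\,\mathrm{OPT}+\text{const}$ on every loss sequence. Let $R(X)$ be the infimum of such $\alpha$ over all randomized online strategies. Let $R_k(X)$ be the infimum over uniform mixtures of $k$ deterministic online strategies.

**Proposition 1.** $R_k(X)\ge\max\{R(X),(2n-1)/k\}$. The same bound holds for mixtures of $k$ strategies with unequal weights.

**Proof.** A mixture is a randomized strategy, which gives the first bound. Some member of an $\alpha$-competitive mixture has weight at least $1/k$, so is $k\alpha$-competitive. No deterministic strategy has ratio below $2n-1$ (Borodin et al., 1992). ∎

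Write $\mathbf 1_p\in\mathbb R^X$ for the unit vector at $p$. For $z\in\mathbb R^X$ with zero sum, let $\|z\|$ be the least cost of transporting its positive part to its negative part. This is a norm, and $\|\mathbf 1_p-\mathbf 1_q\|=d(p,q)$. All arbitrary choices below are made by fixed deterministic rules.

The *work function* is defined by $w_0=0$ and
$$w_t(p)=\min_{q\in X}\{w_{t-1}(q)+c_t(q)+d(q,p)\}.$$
Each $w_t$ is 1-Lipschitz, so the increment $g_t\equiv w_t-w_{t-1}$ satisfies $0\le g_t\le c_t$. Along any sequence of states, $w_t(s_t)\le w_{t-1}(s_{t-1})+d(s_{t-1},s_t)+c_t(s_t)$. Hence $\min w_T\le\mathrm{OPT}$, and
$$\sum_{t=1}^T g_t(p)=w_T(p)\le W\equiv\mathrm{OPT}+\Delta\qquad\text{for all }p\in X.\tag{1}$$
Call $p$ *$\theta$-flat* in round $t$ if $w_t(p)\le w_t(q)+\theta\,d(p,q)$ for all $q$.

**Lemma 2.** Let $0<\theta<1$.

1. For any $p$, every minimizer $q$ of $w_t(q)+\theta\,d(p,q)$ is $\theta$-flat.
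2. If $p$ is $\theta$-flat in round $t\ge1$, then $c_t(p)=g_t(p)$.

**Proof.** Part 1 follows from the triangle inequality. For part 2, let $q$ attain the minimum defining $w_t(p)$. Since $w_t(q)\le w_{t-1}(q)+c_t(q)$, we have $w_t(p)\ge w_t(q)+d(p,q)$. Flatness forces $q=p$. ∎

Fix a parameter $\lambda\ge1000$. Define the *height* of $p$ by
$$h_t(p)\equiv w_t(p)-\min_{q}\{w_t(q)+(1-2/\lambda)\,d(p,q)\}\ge0,$$
and let $F_t\equiv\{p:h_t(p)=0\}$. This is the set of $(1-2/\lambda)$-flat points, and it contains every minimizer of $w_t$. A randomized strategy loses little by staying in $F_t$.

**Lemma 3.** Given an $\alpha$-competitive randomized strategy, there are distributions $y_t$ on $F_t$, determined by $c_1,\dots,c_t$, such that $y_0=\mathbf 1_{s_0}$ and
$$\sum_{t=1}^T\big(\langle y_t,g_t\rangle+\|y_t-y_{t-1}\|\big)\le\frac{\alpha}{1-2/\lambda}\,\mathrm{OPT}+\text{const}.$$

**Proof.** Put $\theta=1-2/\lambda$. Run the strategy on the losses $\hat c_t$ that equal $g_t$ on $F_t$ and $2\Delta+\max g_t$ elsewhere. Whenever its state is outside $F_t$, substitute a minimizer of $w_t$ for that round, and let $y_t$ be the law of the resulting state. Each substitution adds at most $2\Delta$ to the movement. The left-hand side is therefore at most the expected cost of the strategy on $\hat c$.

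It remains to bound the offline optimum for $\hat c$. Let $u_T$ minimize $w_T$. Working backwards, let $u_{t-1}$ minimize $w_{t-1}(q)+\theta\,d(u_t,q)$. Then $u_t\in F_t$ by Lemma 2, and
$$w_t(u_t)=g_t(u_t)+w_{t-1}(u_t)\ge g_t(u_t)+w_{t-1}(u_{t-1})+\theta\,d(u_{t-1},u_t).$$
Summing gives $\sum_t[g_t(u_t)+\theta\,d(u_{t-1},u_t)]\le\mathrm{OPT}$. So the optimum for $\hat c$ is at most $\mathrm{OPT}/\theta+\Delta$. ∎

## 3 A Slowly Changing Set of Stations

By Lemma 2 and (1), agents that stand on distinct flat points pay at most $nW$ in losses between them. We would like to use this budget to house the agents that $y_t$ does not account for. However, $F_t$ can change greatly in response to a tiny loss. In this section we enlarge it to a set whose changes can also be charged to (1).

### 3.1 Hubs and Stations

Let $\delta_j\equiv\lambda^{j-1}d_{\min}$, and let $J$ be the least index with $\delta_J\ge\Delta$. We keep sets $A_0,\dots,A_J\subseteq X$, initially empty, and update them in each round $t\ge0$ as follows.

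1. For each $j$, remove from $A_j$ every $p$ with $h_t(p)>\delta_j/(2\lambda^2)$.
2. Add $F_t$ to $A_0$.
3. For $j=1,\dots,J$ in turn, while some point of $A_{j-1}$ is farther than $\delta_j$ from all points of $A_j$, add it to $A_j$.

After the update, distinct points of $A_j$ are more than $\delta_j$ apart. For $i\le j$, every point of $A_i$ is within $\delta_{i+1}+\dots+\delta_j\le2\delta_j$ of $A_j$.

**Definition 4.** A *hub* of level $j$ is a pair $(j,p)$ with $p\in A_j$. It is a *station* if $j=0$, or if no point of $A_{j-1}$ lies within $\delta_j/8$ of $p$.

In round 0 we have $A_0=X\supseteq A_1\supseteq\dots\supseteq A_J$, so the stations are exactly the hubs of level 0. For $t\ge1$, let $m_{j,t}$ count the points that enter or leave $A_j$ in round $t$, with $m_{-1,t}=0$. Put
$$M_t\equiv\sum_j\delta_jm_{j,t},\qquad M\equiv\sum_{t=1}^TM_t .$$

**Lemma 5.**

1. If $(j,p)$ is a station and $(i,q)$ is another hub with $i\le j$, then $d(p,q)>\delta_j/10$.
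2. At most $m_{j,t}+m_{j-1,t}$ stations of level $j$ open or close in round $t$.
3. $M\le6\lambda^2nW+\text{const}$.

**Proof.** Part 1 is clear if $i=j$. If $i<j$, then $q$ is within $2\delta_{j-1}$ of $A_{j-1}$, so $d(p,q)>\delta_j/8-2\delta_{j-1}\ge\delta_j/10$.

For part 2, suppose that $(j,p)$ remains a hub but starts or stops being a station. Then a point within $\delta_j/8$ of $p$ has entered or left $A_{j-1}$. Any point is within $\delta_j/8$ of at most one member of $A_j$.

For part 3, fix $p$. The minimum in the definition of $h_t(p)$ is nondecreasing in $t$, so $h_t(p)-h_{t-1}(p)\le g_t(p)$. By (1), the upward steps of $h_t(p)$ sum to at most $W$. When $p$ enters $A_j$, its height is at most $\delta_{j-1}/(2\lambda^2)$. Before it leaves, its height must cross the interval
$$\big[\delta_{j-1}/(2\lambda^2),\ \delta_j/(2\lambda^2)\big]$$
upwards. This interval has length at least $\delta_j/(3\lambda^2)$, and the intervals for different $j$ have disjoint interiors. Thus the removals of $p$, over all levels, contribute at most $3\lambda^2W$ to $M$. At each level, $p$ is inserted at most once more than it is removed. Summing over $p$ completes the proof. ∎

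By part 1, stations of levels $i$ and $j$ are more than $\max(\delta_i,\delta_j)/10$ apart. In particular their locations are distinct, and we also refer to these locations as stations.

### 3.2 Posts

A station of positive level need not be flat, so its agents stand at a nearby flat point called its *post*. Let $\sigma_t(q)$ be a minimizer over $q'$ of $w_t(q')+(1-1/\lambda)\,d(q,q')$.

When the station $(j,p)$ opens, its post is at $p$. At the end of each round $t\ge1$ in which the station exists, the post moves from its current position $q$ to $\sigma_t(q)$. The exception is when $d(p,\sigma_t(q))>\delta_j/\lambda$, in which case the post is *reset* to $\sigma_t(p)$. When the station closes, the post returns to $p$.

**Lemma 6.**

1. The post of $(j,p)$ is always within $\delta_j/\lambda$ of $p$. Hence posts are distinct, and posts of level 0 never move. At the end of round $t\ge1$, we have $c_t=g_t$ at every post.
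2. The posts travel a total distance of at most $4\lambda nW+2M$.

**Proof.** While $p\in A_j$, the bound on its height gives
$$w_t(p)-w_t(q)\le(1-2/\lambda)\,d(p,q)+\delta_j/(2\lambda^2)\qquad\text{for all }q.\tag{2}$$
For $q=\sigma_t(p)$, the left-hand side is at least $(1-1/\lambda)\,d(p,q)$. Hence $d(p,\sigma_t(p))\le\delta_j/(2\lambda)$. Part 1 now follows from the reset rule, Lemma 5 and Lemma 2.

For part 2, cut the life of a station into *legs* at its resets. A leg that begins in round $a$ visits $p$, then $q_a=\sigma_a(p)$, then $q_t=\sigma_t(q_{t-1})$ for $a<t\le b$. If the leg ends in a reset, $q_b$ is the rejected point. Let $\ell$ be the length of this path, and let $G=\sum_{t=a+1}^bg_t(q_{t-1})$. The definition of $\sigma_t$ gives
$$(1-1/\lambda)\,d(q_{t-1},q_t)\le g_t(q_{t-1})+w_{t-1}(q_{t-1})-w_t(q_t),$$
and similarly $(1-1/\lambda)\,d(p,q_a)\le w_a(p)-w_a(q_a)$. We sum these inequalities, and use $w_b\ge w_a$ and (2), to get
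$$(1-1/\lambda)\,\ell\le G+w_a(p)-w_a(q_b)\le G+(1-2/\lambda)\,\ell+\delta_j/(2\lambda^2).$$
Thus $\ell\le\lambda G+\delta_j/(2\lambda)$. If the leg ends in a reset, then $\ell>\delta_j/\lambda$, so $\ell\le2\lambda G$.

Including a return to $p$, the post travels at most $2\ell$ per leg. Over the life of the station it therefore travels at most $4\lambda\sum G+\delta_j/\lambda$. Since posts are distinct in every round, the terms $G$ of all stations sum to at most $nW$ by (1). By part 2 of Lemma 5, the terms $\delta_j/\lambda$ for stations of positive level sum to at most $2M$. ∎

## 4 A Resistor Network on the Stations

A *network* is a multigraph on $X$ in which each edge $e$ has a resistance $\omega_e>0$. Its length $d_e$ is the distance between its endpoints. A *flow* $\varphi$ assigns a signed amount to each edge, relative to a fixed orientation. Write $\partial\varphi\in\mathbb R^X$ for the net outflow, and $\mathcal E(\varphi)\equiv\frac12\sum_e\omega_e\varphi_e^2$ for the energy.

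We need a network that carries a unit flow between any two stations at a small fraction of their distance. It must also have bounded weighted degrees and be cheap to update. We first build one for a single scale.

### 4.1 One Scale

Put $\Gamma\equiv500\lambda^2$.

**Lemma 7.** Let $\delta>0$, and let $Z\subseteq X$ start empty and change by one insertion or deletion at a time. A network on $Z$ can be maintained online with the following properties.

1. $\sum_{e\ni v}d_e/\omega_e\le\Gamma$ for every $v\in Z$.
2. For $a,b\in Z$ with $d(a,b)\le\lambda^2\delta/2$, some flow $\psi$ has $\partial\psi=\mathbf 1_a-\mathbf 1_b$ and $\mathcal E(\psi)\le6\delta$.
3. The sum of $d_e^2/\omega_e$ over all edge removals is at most $800\lambda^4\delta$ times the number of changes to $Z$.

**Proof.** The network has layers $l=0,\dots,L$, with parameters
$$D_l=5^l\lambda^2\delta,\qquad N_l=200\cdot100^l,$$
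where $L$ is chosen so that $N_L>2n$. Every edge in layer $l$ has resistance $5000^l\delta$.

*Construction of a layer.* We drop the subscript $l$. Keep a simple graph $H$ on $Z$ that is maximal subject to all lengths being at most $D$ and all degrees at most $N$. After each change to $Z$, restore maximality by adding edges. An edge of $H$ is removed only when an endpoint is deleted.

Let $n(u)$ count the other points of $Z$ within $D/2$ of $u$. In addition to $H$, each $u$ sends *extra edges* to exactly $\min\{N-\deg_H(u),\,n(u)\}$ distinct points among these. They may be parallel to other edges. After each change, we add or remove only as many extra edges as this count requires.

The vertices with $\deg_H<N$ in any ball of radius $D/2$ form a clique of $H$, by maximality, so there are at most $N$ of them. Hence each vertex receives at most $N$ extra edges, and its total degree in the layer is at most $2N$. Part 1 follows, because
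$$\sum_l\frac{2N_lD_l}{5000^l\delta}\le400\lambda^2\sum_{l\ge0}10^{-l}\le\Gamma .$$

Deleting a point removes at most $2N$ edges. Any other removal is of an extra edge, and is caused by an increase in $\deg_H$ at its sender. The number of edges ever added to $H$ equals the number removed plus the number present. This is at most $N$ times the number of insertions into $Z$. The layer therefore has at most $2N$ removals per change on average. Part 3 follows, because
$$\sum_l\frac{2N_lD_l^2}{5000^l\delta}\le400\lambda^4\delta\sum_{l\ge0}2^{-l}=800\lambda^4\delta .$$

*The flow.* Call $u$ *crowded* in layer $l$ if its edges in $H$ and the extra edges it sends number exactly $N_l$. At most two of these $N_l$ edges lead to any one point. A point that is not crowded is joined in that layer to every other point within $D_l/2$. No point is crowded in layer $L$.

Start two walkers at $U_0=a$ and $V_0=b$. If $U_l$ and $V_l$ are both crowded in layer $l$, each independently follows a uniformly random one of its $N_l$ edges, to $U_{l+1}$ and $V_{l+1}$. Otherwise both stop. By induction $d(U_l,V_l)\le D_l/2$, since $D_l/2+2D_l=D_{l+1}/2$. So when the walkers stop, they coincide or are joined by an edge of the current layer. This gives a random path from $a$ to $b$. Let $\psi$ be the expectation of the unit flow along it.

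Put $\beta_l=100^{-l}$. Given the history before they reach layer $l\ge1$, the points $U_l$ and $V_l$ are independent, and each takes any given value with probability at most $2/N_{l-1}=\beta_l$. For $l=0$ the bound $\beta_0=1$ is trivial. A given edge of layer $l$ is thus the joining edge with probability at most $2\beta_l^2$. The walkers step along it at most $4\beta_l/N_l\le\beta_l^2$ times in expectation. Hence $|\psi_e|\le3\beta_l^2$ in layer $l$.

The path uses at most two edges of each layer, so the sum of $\psi_e^2$ over layer $l$ is at most $6\beta_l^2$. Therefore
$$\mathcal E(\psi)\le3\delta\sum_{l\ge0}5000^l\,100^{-2l}=6\delta .\qquad∎$$

### 4.2 All Scales

Applying Lemma 7 at every level could give one point a large total degree. It would also attach edges to points that are not stations. The vector $\pi_t$ in the next result compensates for both.

**Proposition 8.** One can maintain online a network on $X$ and a zero-sum vector $\pi_t\in\mathbb R^X$ with the following properties.

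1. If $|\varphi_e|\le d_e/\omega_e$ for all $e$, then $\pi_t-\partial\varphi$ is at least $-4\Gamma$ at each station and at least $0$ at every other point.
2. For all stations $u,v$, there are flows $\psi_{uv}=-\psi_{vu}$ with
$$\|\mathbf 1_u-\mathbf 1_v-\partial\psi_{uv}\|+\mathcal E(\psi_{uv})\le\frac{80}{\lambda}\,d(u,v).$$
3. The total cost of all updates satisfies
$$\sum_{t=1}^T\|\pi_t-\pi_{t-1}\|+\sum_{\text{removals }e}d_e^2/\omega_e\le O(\lambda^5)M+\text{const}.$$

**Proof.** For each station $(j,p)$, introduce *copies* $(i,p)$ for $0\le i<j$. Hubs and copies together are called *nodes*. By Lemma 5, distinct nodes of level $j$ are more than $\delta_j$ apart. Every station is within $2\delta_j$ of a node of level $j$, for every $j$.

Each node of level $j\ge1$ has an *heir* of level $j-1$. For a station or a copy $(j,p)$, the heir is the copy $(j-1,p)$. Any other hub chooses a hub of level $j-1$ within $\delta_j/8$, and keeps it for as long as both remain hubs. By separation, no two nodes share an heir.

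The nodes therefore split into disjoint *chains*. Each chain descends to level 0 and ends at a station, which we call the *foot* of its nodes. Different chains have different feet. A node of level $j$ is within $(\delta_j+\delta_{j-1}+\cdots)/8\le\delta_j/7$ of every node below it in its chain.

Call a node of level $j$ *long* if its chain reaches level $j+2$, and *short* otherwise. Two long nodes of level $j$ are more than $(1-2/7)\delta_{j+2}>\delta_{j+2}/2$ apart. We assign *sponsors* within each level $j$ as follows.

- A short node sponsors itself.
- A long node chooses as sponsor a short node within $\delta_{j+2}/4$, if there is one. It keeps this sponsor for as long as it stays long and the sponsor stays short.

By the separation of long nodes, a short node sponsors at most one of them. A chain has at most two short nodes, so it sponsors at most four nodes in all.

Let $Z_j$ be the set of locations of the sponsored nodes of level $j$. The network is the union over $j$ of the networks of Lemma 7 for $Z=Z_j$ and $\delta=\delta_j$. Define
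$$\pi_t\equiv\Gamma\sum_{\text{sponsored nodes }z}\big(\mathbf 1_{z}-\mathbf 1_{\text{foot of the sponsor of }z}\big).\tag{3}$$

To prove part 1, fix a point $v$. For each $j$ with $v\in Z_j$, the network on $Z_j$ contributes at most $\Gamma$ to $\partial\varphi(v)$, and (3) contains a matching term $+\Gamma$. The negative terms of (3) occur only at stations, at most four at each.

To prove part 2, let $u\ne v$ be stations, and choose $j\in\{0,\dots,J\}$ with $\delta_{j+1}<8d(u,v)\le\delta_{j+2}$. Take nodes $a$ and $b$ of level $j$ within $2\delta_j$ of $u$ and $v$ respectively. Since $4\delta_j<d(u,v)$, we have $0<d(a,b)<2d(u,v)\le\delta_{j+2}/4$. So $a$ and $b$ are not both long, and consequently both are sponsored. For the flow from $a$ to $b$ in Lemma 7, the left-hand side in part 2 is at most
$$4\delta_j+6\delta_j<80\,d(u,v)/\lambda .$$
Choose one such flow for each unordered pair, negate it for the reverse order, and set $\psi_{uu}=0$.

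Part 3 is a counting argument, given in Appendix A. ∎

## 5 The Team Strategy

Each of the $k$ agents has an *address* in $X$, initially $s_0$. If the address is a station, the agent stands at its post. Otherwise it stands at the address itself. Let $x(v)$ count the agents with address $v$. With $y_t$ from Lemma 3, define the potential
$$\Phi\equiv\min_\varphi\big\{\|x-ky_t+\pi_t-\partial\varphi\|+\mathcal E(\varphi)\big\}\ge0.\tag{4}$$

The minimum is attained, and the minimizer satisfies
$$|\varphi_e|\le d_e/\omega_e\qquad\text{for every edge }e.\tag{5}$$
Indeed, moving $\varphi_e$ towards zero lowers the energy at rate $\omega_e|\varphi_e|$ and raises the norm at rate at most $d_e$. It follows from (5) that removing an edge $e$ raises $\Phi$ by at most $d_e^2/\omega_e$. Adding an edge cannot raise $\Phi$. Changing $ky_t$ or $\pi_t$ raises it by at most the norm of the change.

Let $B\equiv4\Gamma+1$. Call $v$ *overloaded* if it is a station with $x(v)\ge ky_t(v)+B$, or if it is not a station and $x(v)\ge1$. The next lemma shows that an overloaded point can release a whole agent, and that the potential pays for almost all of the journey.

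**Lemma 9.** If $v$ is overloaded, then there is a station $u\ne v$ such that changing one address from $v$ to $u$ lowers $\Phi$ by at least $(1-160/\lambda)\,d(v,u)$.

**Proof.** Let $\varphi$ attain (4), and put $z=x-ky_t+\pi_t-\partial\varphi$. The distribution $y_t$ is supported on $F_t\subseteq A_0$, hence on stations. By (5) and part 1 of Proposition 8, $z$ is negative only at stations, and $z(v)\ge1$.

In an optimal transport for $z$, select one unit of the mass leaving $v$, and let $\nu$ be the distribution of its destinations. Then $\nu$ is supported on stations other than $v$. Let $U$ and $S$ be independent with law $\nu$, and put $\mu=\mathbb E\,d(v,S)$. Deleting the selected mass from the transport shows that
$$\|z-\mathbf 1_v+\nu\|\le\|z\|-\mu .$$

Let $\Phi_u$ be the potential after one address changes from $v$ to $u$. We bound it using the flow $\varphi+\mathbb E\,\psi_{uS}$. The vector inside the norm in (4) is then
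$$(z-\mathbf 1_v+\nu)+\mathbb E\,[\mathbf 1_u-\mathbf 1_S-\partial\psi_{uS}].$$
Expand the energy, and apply convexity and part 2 of Proposition 8, to get
$$\Phi_u\le\Phi-\mu+\sum_e\omega_e\varphi_e\,\mathbb E\,(\psi_{uS})_e+\frac{80}{\lambda}\,\mathbb E\,d(u,S).$$
Now average over $u=U$. The sum over edges vanishes because $\psi_{US}=-\psi_{SU}$. Also $\mathbb E\,d(U,S)\le2\mu$. Hence
$$\mathbb E\big[\Phi_U+(1-160/\lambda)\,d(v,U)\big]\le\Phi,$$
and some $u$ in the support of $\nu$ has the required property. ∎

**Algorithm 10.** In each round $t\ge1$, do the following.

1. Update $w_t$, $y_t$, the stations, the network and $\pi_t$. The post of each station that closes returns to its location, together with its agents.
2. While some point is overloaded, change one address as in Lemma 9, and send that agent to the post of its new address.
3. Update the posts as in Section 3.2. Agents move with their posts, and then pay the loss $c_t$.

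Step 2 terminates, since each change lowers $\Phi\ge0$ by at least $d_{\min}/2$. Every object in the algorithm is determined by $c_1,\dots,c_t$, so each agent follows a deterministic online strategy. An agent that makes several moves in a round can go directly to its final position at no greater cost.

**Theorem 11.** There is an absolute constant $C$ such that, for every metric space $X$ with $n\ge2$ points, every $k\ge1$ and every $\epsilon\in(0,1]$,
$$\max\Big\{R(X),\frac{2n-1}{k}\Big\}\le R_k(X)\le(1+\epsilon)R(X)+\frac{C}{\epsilon^7}\cdot\frac nk .$$

**Proof.** The lower bound is Proposition 1. For the upper bound, take any $\alpha>R(X)$, apply Lemma 3 to an $\alpha$-competitive strategy, and run Algorithm 10 with $\lambda=1000/\epsilon$. We bound the total cost of the $k$ agents in three parts.

*Losses.* After step 2, every address is a station, and each station $v$ has fewer than $ky_t(v)+B$ agents. If $y_t(v)>0$, then $v$ has level 0 and is its own post. By Lemma 6, the posts are distinct and $c_t=g_t$ at each. By (1), the total loss is at most
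$$k\sum_t\langle y_t,g_t\rangle+BnW .$$

*Movement in steps 1 and 3.* Only posts of positive level move. Each carries fewer than $B$ agents, by the most recent execution of step 2. By Lemma 6, this movement is at most $B(4\lambda nW+2M)$.

*Movement in step 2.* Consider a change of address from $v$ to $u$. Suppose one of these two points is a station of level $j$ whose post is away from its location. This station also existed in round $t-1$, since new posts have not yet moved. The other point is a station in round $t-1$ or in round $t$. In either case Lemma 5 gives $d(u,v)>\delta_j/10$, so the post is displaced by at most $\delta_j/\lambda<10\,d(u,v)/\lambda$. The agent therefore travels at most $(1+20/\lambda)\,d(u,v)$.

By Lemma 9, the movement in step 2 is at most
$$\kappa\equiv\frac{1+20/\lambda}{1-160/\lambda}$$
times the total decrease of $\Phi$ in that step. The potential is nonnegative, starts at a constant, and rises only in step 1. By part 3 of Proposition 8, the total decrease is at most
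$$k\sum_t\|y_t-y_{t-1}\|+O(\lambda^5)M+\text{const}.$$

We now add the three parts. Recall that $B=O(\lambda^2)$, $M\le6\lambda^2nW+\text{const}$ and $W=\mathrm{OPT}+\Delta$. By Lemma 3, the team pays at most
$$\Big(\frac{\kappa}{1-2/\lambda}\,k\alpha+O(\lambda^7)\,n\Big)\mathrm{OPT}+\text{const}.$$
For $\lambda\ge1000$, we have $\kappa/(1-2/\lambda)\le1+250/\lambda\le1+\epsilon$. Divide by $k$ and let $\alpha$ decrease to $R(X)$. ∎

**Corollary 12.** The following hold with absolute implied constants.

1. $R_k(X)=\Theta(R(X)+n/k)$. Thus $b$ random bits achieve the ratio $O(R(X))$ if and only if $b\ge\log_2(n/R(X))-O(1)$.
2. The supremum of $R_k(X)$ over $n$-point spaces is $\Theta(\log^2n+n/k)$. Thus $b$ bits achieve the ratio $O(\log^2n)$ if and only if $b\ge\log_2n-2\log_2\log_2n-O(1)$.
3. If $k\ge n/R(X)$, then
$$\frac{R_k(X)}{R(X)}\le1+O\Big(\Big(\frac{n}{kR(X)}\Big)^{1/8}\Big).$$
In particular, $\lceil\log_2n\rceil$ bits achieve $(1+o(1))R(X)$ as $n\to\infty$, uniformly over $X$.

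**Proof.** Part 1 is Theorem 11 with $\epsilon=1$. Part 2 follows because the supremum of $R(X)$ over $n$-point spaces is $\Theta(\log^2n)$ (Bubeck et al., 2021, 2023). For part 3, take $\epsilon=(n/(kR(X)))^{1/8}$. The last statement uses the bound $R(X)=\Omega(\log n)$, valid for every $X$ (Bubeck et al., 2023). ∎

## 6 Conclusion

On every metric space, the optimal competitive ratio falls in proportion to $1/k$, up to constant factors, until it reaches the ratio of unlimited randomization. The geometry of the space affects this trade-off only through $R(X)$. By Proposition 1, unequal mixing weights improve it by at most a constant factor.

Several finer questions remain. We have not optimized the constants, and for very small $\epsilon$ the team size $n^2/\epsilon$ of Cosson and Massoulié (2024) is smaller than ours. The exact coefficient of $n/k$ is also unknown. For example, we do not know whether one random bit achieves the ratio $(1+o(1))n$ on every space. Finally, we have not bounded the running time, and the algorithm needs access to the distribution of the randomized strategy.

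## Appendix A: Proof of Part 3 of Proposition 8

Fix a round $t\ge1$ and write $m_j=m_{j,t}$. We compare the structures of rounds $t-1$ and $t$, identifying a node by its level and location.

**Nodes.** Call a hub *disturbed* if it is inserted or removed, changes its heir, or starts or stops being a station. A hub $(j,p)$ that exists in both rounds is disturbed only if a point within $\delta_j/8$ of $p$ enters or leaves $A_{j-1}$. As in Lemma 5, at most $m_j+m_{j-1}$ hubs of level $j$ are disturbed.

Call a node *altered* if it exists in only one of the two rounds, or has different heirs in them. Let $a_i$ count the altered nodes of level $i$, with $a_i=0$ for $i>J$. Every altered node is a disturbed hub or a copy of one, so
$$\sum_i\delta_ia_i\le\sum_j2\delta_j(m_j+m_{j-1})\le4\lambda M_t.\tag{6}$$

**Types.** In each round, a pair $(i,p)$ has one of three types: absent, short or long. Let $b_i$ count the pairs of level $i$ whose type changes. Suppose a node exists in both rounds and is long in only one. In that round, one of the two nodes directly above it in its chain must be altered. An altered node lies above at most one node of level $i$ in each round. Hence $b_i\le a_i+2a_{i+1}+2a_{i+2}$, and (6) gives
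$$\sum_i\delta_ib_i=O(\lambda)M_t.\tag{7}$$

**Sponsorships.** Consider a pair $(z,s)$ of level $i$ such that $s$ sponsors $z$ in exactly one of the two rounds.

- If $z=s$, then $z$ changes type.
- If $z\ne s$ and the sponsorship ends, then $z$ or $s$ changes type.
- If $z\ne s$ and the sponsorship begins, then $z$, its former sponsor, or $s$ changes type. Indeed, if $z$ was long and had no sponsor, then $s$ was not short.

In each round, a node has at most one sponsor and sponsors at most one other node. Each change of type is therefore responsible for at most six such pairs, so there are at most $6b_i$ of them.

**The network.** It follows that $Z_i$ changes by at most $6b_i$ points, which we pass to Lemma 7 one at a time. Sum over rounds and levels, and apply part 3 of that lemma and (7). The edge removals contribute $O(\lambda^5)M+\text{const}$, where the constant accounts for the insertions of round 0.

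**The vector $\pi_t$.** A term of (3) at level $i$ has norm at most $\Gamma(\delta_{i+2}/4+\delta_i/7)\le\Gamma\lambda^2\delta_i$. By (7), the sponsorships that begin or end contribute $O(\lambda^5)M_t$ to $\|\pi_t-\pi_{t-1}\|$.

For a sponsorship $(z,s)$ present in both rounds, only the foot of $s$ can change. If it does, descend from $s$ in both rounds until the first node whose two heirs differ. This node is altered. If its level is $i$, the two feet are within $2\delta_i/7$ of each other. An altered node arises in this way from at most four sponsorships, namely those of its chain in round $t-1$. By (6), these terms contribute at most $2\Gamma\sum_i\delta_ia_i=O(\lambda^3)M_t$. Summing over $t$ completes the proof. ∎
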